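# Perturbed Timers on a Shared Channel: A Quasi-Polynomial Delay Threshold for Multi-Agent Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a shared channel can be guaranteed to $N$ agents whose broadcasts are triggered by perturbed timers. Each agent follows a preassigned schedule without feedback. Its timer has an arbitrary offset and a time-varying rate in $[1-\delta,1+\delta]$, and overlapping packets are lost. The guarantee must hold for every agent, in every window of length $L$, under all offsets and perturbations. With ideal timers, a constant fraction of the channel can be guaranteed with $L=O(N^2)$. We prove that, for every fixed $\delta\in(0,1)$, any constant fraction requires $\ln L=\Omega(\ln^2N)$, whatever the schedules. Conversely, for large $N$, every fraction below $(1-\delta)^3/(e(1+\delta)^2)$ can be guaranteed with $\ln L=O(\ln^\kappa N)$, where $\kappa=2+O(\sqrt\delta)$ as $\delta\to0$. Thus the classical efficiency $1/e$ nearly survives a small perturbation, but the delay needed for constant efficiency jumps from polynomial to quasi-polynomial. The bounds extend to vanishing efficiencies, and the lower bound extends to receivers that decode several packets at once. As an application, a variant of the ChronoSync protocol achieves global practical synchronization despite collisions.

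## I. Introduction

### A. Motivation

Many protocols for multi-agent systems let each agent broadcast when its own timer expires. ChronoSync, due to Zegers and Phillips [1], uses this mechanism to synchronize software clocks, and it allows bounded perturbations of the timer rates. Its analysis assumes that every broadcast arrives. Its authors name collisions, and the efficient use of a shared band, as problems to be addressed next.

These problems are circular. Agents with a common time could take turns, but the broadcasts are how they obtain a common time. A global guarantee therefore calls for schedules that work before synchronization, from every initial timer state and under every admissible perturbation. We ask what such schedules can deliver, and how long an agent must wait for its share.

### B. Literature Review

Hybrid synchronization protocols [1], [2] and worst-case skew bounds [3], [4] take the delivery of messages as a hypothesis. Guaranteed delivery without feedback was studied by Massey and Mathys [5], whose users have unknown offsets and identical clock rates. They showed that the best total throughput under equal sharing is $(1-1/N)^{N-1}$, which tends to $1/e$. Schedules whose throughput is completely independent of the offsets need exponential period [6], but a constant guaranteed throughput is possible with polynomial period [7]. Later work treats unaligned slots [8], general interference patterns [9], and arbitrary activation times [10]. In all of these models the offsets stay fixed during a session. Adversarial timing is considered in [11], [12], where users receive feedback from the channel. We are not aware of an earlier bound on the delay needed for constant throughput under perturbed clock rates without feedback.

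Several ingredients below have precedents. The gated schedules are a sparse variant of the digit sequences of [5]. Oscillations at separated scales are used against timing distortion in deletion codes [13]. Feng, Lai, and Xiong [14] move a sparse sequence into a target set by a bi-Lipschitz map that adjusts its gaps. The nested sets in Lemma 6 are level sets of the Hardy–Littlewood maximal function [15].

### C. Contribution

Let $L_\delta(N,\eta)$ be the shortest window over which preassigned schedules can guarantee each of $N$ agents an equal share of a total throughput $\eta$. Fix $\delta\in(0,1)$ and $0<\bar\eta<(1-\delta)^3/(e(1+\delta)^2)$. The main result is that, for large $N$ and all $1/N\le\eta\le\bar\eta$,

$$
c_1\,\frac{\ln^2N}{\ln(1/\eta)}\;\le\;\ln L_\delta(N,\eta)\;\le\;c_2\,\frac{\ln^{\kappa}N}{\ln^{\kappa-1}(1/\eta)}. \tag{1}
$$

The constants $c_1,c_2>0$ depend only on $\delta$ and $\bar\eta$. The exponent $\kappa$ depends only on $\delta$ and equals $2+O(\sqrt\delta)$ as $\delta\to0$. For comparison, $L_0(N,1/32)\le128N^2$.

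The exponent two has a simple origin. A schedule of density $1/N$ must be thinned at about $\ln N$ of the $\ln L$ available time scales. Two agents then share about $\ln^2N/\ln L$ scales on average, and the perturbations can align them at each shared scale. We turn this count into a proof for arbitrary schedules by constructing one small set of times into which most of every sparse schedule can be moved.

For the upper bound, avoiding shared scales is not enough, since our overlap estimate also loses a factor whenever the scales of two agents alternate. We therefore draw each agent's scales from a random Cantor set, whose dimension is just below $1/2$ when $\delta$ is small.

The results are asymptotic and concern guarantees for all perturbations. They do not limit protocols that use feedback, or probabilistic guarantees against perturbations chosen independently of random schedules. For fixed $\delta$, the optimal exponent is located only within $[2,\kappa]$.

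## II. Preliminaries

### A. Notation

Let $[n]:=\{1,\dots,n\}$ and $\mathbb B:=[-1,1]$. We write $|A|$ for the cardinality of a finite set of integers and for the Lebesgue measure of other subsets of $\mathbb R$. A *cell* of length $a$ is an interval $[ja,(j+1)a)$ with $j\in\mathbb Z$. Statements about derivatives hold almost everywhere.

### B. Concentration

We use the Azuma–Hoeffding inequality [16] in the following form.

**Lemma 1.** Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal F_i)$, each with values in a fixed interval of length $a$. Suppose $\mathbb E[Y_i\mid\mathcal F_{i-1}]\ge m_i$ for constants $m_i$. Then, for $t\ge0$,

$$
\Pr\Big(\sum_iY_i\le\sum_im_i-t\Big)\le\exp\big(-2t^2/(na^2)\big).\qquad\triangle
$$

## III. Problem Formulation

Consider $N\ge2$ agents on one channel. Agent $p$ has the timer of [1] with unit nominal rate: $\dot\tau_p\in-1+\delta\mathbb B$, where $\delta\in[0,1)$. When $\tau_p=0$, the agent starts a packet and resets $\tau_p$ to the next term of a preassigned sequence. A packet lasts one unit of the sender's timer, and every reset value is at least one.

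The following description is equivalent and more convenient. A *clock* is an absolutely continuous map $h:\mathbb R\to\mathbb R$ with

$$
\dot h\in1+\delta\mathbb B \tag{2}
$$

and arbitrary $h(0)$. A *schedule* $S\subset\mathbb R$ is a union of disjoint intervals $[s,s+1)$, one for each packet. Agent $p$ transmits at time $t$ if $h_p(t)\in S_p$. We call $h_p(t)$ its *local time*. Put $\rho:=(1+\delta)/(1-\delta)$, so that two clock rates differ by a factor of at most $\rho$. A packet is *clean* if no other agent transmits during it.

**Definition 1.** Schedules $S_1,\dots,S_N$ have *efficiency* $\eta>0$ at *delay* $L>0$ if, for all clocks and every interval of length $L$, each agent has at least $\eta L/N$ clean packets inside the interval. The infimum of such $L$ over all schedules is $L_\delta(N,\eta)$. △

We also consider an idealized form of code-division multiple access. A packet is *$k$-clean* if at most $k$ agents, including its sender, transmit at each instant of it. The schedules have *$k$-efficiency* $\eta$ at delay $L$ if Definition 1 holds with $k\eta L/N$ packets that are $k$-clean. The case $k=1$ is Definition 1.

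Resets confined to an interval $[T_1,T_2]$, as in [1], fail once $2\delta(N-1)T_1\ge T_2$, however short the packets are. To see this, give agent 1 an ideal clock and assign its packets cyclically to the other agents. Between two assignments, an agent's clock advance can be chosen freely in an interval of length at least $2\delta(N-1)T_1\ge T_2$. That agent can therefore be made to start a packet at every assigned time, and agent 1 is never heard. We consequently allow arbitrary reset sequences.

## IV. Schedule Development

We begin with ideal timers. The following linear congruence construction is standard (compare [7], [8]) and is included as a baseline.

**Lemma 2.** $L_0(N,1/32)\le128N^2$. △

*Proof.* Take a prime $m\in[4N,8N]$. Agent $p$ starts packets at the local times $2mi+(pi\bmod m)$, $i\in\mathbb Z$. Packets of agents $p\ne q$ overlap only if their local start times differ by one of at most two integers $s$, fixed by the offsets. The equation

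$$
2m(i-i')+(pi\bmod m)-(qi'\bmod m)=s
$$

determines $i-i'$, and then determines $i$ modulo $m$. An interval of length $2m^2$ contains at least $m-1$ packets of $p$, with distinct $i$ modulo $m$. At least $m-1-2(N-1)\ge m/2$ of them are clean. The efficiency is at least $N/(4m)\ge1/32$. ∎

From now on, $\delta\in(0,1)$. Fix an even integer $R\ge4$ with $4/R\le\rho-1$, and set $\chi:=\rho+4/R$.

For $i\ge1$, *gate* $i$ is open at local time $x$ if $\lfloor x/R^i\rfloor$ is even. For nonempty $A\subset[n]$, let $G(A)$ be the set on which all gates in $A$ are open. It is a union of cells of length $R^{\min A}$, has period $2R^{\max A}$, and has density $2^{-|A|}$. We regard any union of unit cells as a schedule.

Let $\operatorname{alt}(A,A')$ be the greatest length of a strictly increasing sequence whose terms are taken alternately from $A$ and $A'$, starting with either. Define

$$
Z(A,A'):=\chi^{\operatorname{alt}(A,A')}\,2^{|A\cap A'|}. \tag{3}
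$$

Passing to subsets cannot increase $Z$.

**Lemma 3.** Let $A,A'\subset[n]$ be nonempty, let $h,h'$ be clocks, and let $J$ be an interval with $|J|\ge R^{n+1}$. Then

$$
\big|\{t\in J:h(t)\in G(A),\ h'(t)\in G(A')\}\big|\le\rho\,2^{-|A|-|A'|}Z(A,A')\,|J|.\qquad\triangle
$$

*Proof.* Remove the common gates from $A'$, which can only enlarge the set in question. List the gates of both agents in decreasing order, and cut the list into maximal runs belonging to one agent. There are at most $\operatorname{alt}(A,A')$ runs.

Suppose the first $j$ runs contain $v$ gates, the lowest being $i$. We claim that the set is covered by at most $\chi^j2^{-v}|J|/R^i$ cells of length $R^i$, in the local time of the owner of run $j$.

For the induction step, such a cell has length at most $\rho R^i$ in the other agent's local time. Let the next run have $u$ gates, lowest gate $i'$, and period $P\le2R^{i-1}$. The cell meets at most $\rho R^i/P+2\le\chi R^i/P$ periods of that run. Each period contains $2^{-u}P/R^{i'}$ open cells. The number of cells is thus multiplied by at most $\chi2^{-u}R^{i-i'}$, as required. The case $j=1$ is the same computation, since $J$ has local length at most $\rho|J|$ and $P\le2|J|/R$.

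After the last run, $v=|A|+|A'|-|A\cap A'|$, and each cell lasts at most $\rho R^i$ units of true time. ∎

The next lemma selects gate sets with few common elements and few alternations. Put $z:=2\chi^2$.

**Lemma 4.** There are constants $\kappa>2$ and $C_0$, depending only on $\delta$ and the chosen $R$, with $\kappa=2+O(\sqrt\delta)$ as $\delta\to0$, such that the following holds. For all integers $M\ge1$ and $w\ge r\ge1$, there are $n\le C_0\,r(w/r)^\kappa$ and $w$-element sets $A_1,\dots,A_M\subset[n]$ with

$$
\sum_{q\ne p}Z(A_p,A_q)\le4Mz^r\quad\text{for every }p\in[M].\qquad\triangle
$$

*Proof.* A *design* is a random subset $A\subset[n]$ of fixed size. Its *width* is $n$. Its *cost* is $\mathbb E\,Z(A,A')$, where $A'$ is an independent copy. The design $\{1\}\subset[1]$ has cost $2\chi\le z$. We use two operations.

- *Concatenation* forms $A\cup(n+\tilde A)$ from independent copies $A,\tilde A$. It doubles the size and the width. Intersections add and alternations are subadditive, so a cost $c$ becomes at most $c^2$.
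- *Displacement* returns $A$ or $n+A$ with equal probability. It doubles the width and preserves the size. Copies in different halves have $Z=\chi^2$, so a cost $c$ becomes $(c+\chi^2)/2$.

Let $\xi:=\chi^2-1$. If $\xi>1/16$, put $j:=\lceil\log_2(4\chi^2)\rceil$. A cycle of one concatenation and $j$ displacements takes a cost at most $z$ to a cost at most $\chi^2+4\chi^42^{-j}\le z$. It multiplies the size by $2$ and the width by $2^\kappa$, where $\kappa:=j+1$.

If $\xi\le1/16$, put $j:=\lfloor1/(4\sqrt\xi)\rfloor$ and write the cost as $1+y$. Finitely many initial displacements give $y\le\sqrt\xi$. A displacement followed by a concatenation increases $y$ by at most $\xi+(y+\xi)^2/4$. This is at most $2\xi$ as long as $y\le\frac32\sqrt\xi$. After $j$ such rounds we therefore have $y\le\frac32\sqrt\xi$, and one further displacement restores $y\le\sqrt\xi$.

This cycle multiplies the size by $2^j$ and the width by $2^{j\kappa}$, where $\kappa:=2+1/j$. It ends with cost at most $z$. Since $\xi\le4\rho(\rho-1)$, we have $\kappa=2+O(\sqrt\delta)$.

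In either case, repeat the cycle until the size is at least $w/r$. The width is then at most $C_0(w/r)^\kappa$. Place $r$ independent copies side by side and keep the $w$ smallest elements. The resulting design has width at most $C_0r(w/r)^\kappa$ and cost at most $z^r$.

Draw $2M$ independent sets from it. For some outcome, the sum of $Z$ over all ordered pairs of distinct indices is at most $4M^2z^r$. At least $M$ indices then have row sum at most $4Mz^r$, and we keep $M$ of them. ∎

The last lemma of this section converts transmission time into whole packets. It also lets several groups of agents share the channel at separated scales.

**Lemma 5.** Let $H_1,\dots,H_M$ be unions of unit cells, and let $\ell\ge2/(1-\delta)$. Suppose that, for all clocks and every interval of length $\ell$:

- each agent transmits alone for a fraction at least $\alpha_1$ of the interval;
- all agents are silent for a fraction at least $\alpha_0$.

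Let $K,Q$ be positive integers and put $\gamma:=3M\ell/Q$. Assume $\gamma\le\alpha_1$, and also $\gamma\le\alpha_0$ if $K\ge2$. Then the $KM$ dilated sets $Q^cH_p$, with $c\in[K]$ and $p\in[M]$, give each agent at least

$$
(\alpha_1-\gamma)(\alpha_0-\gamma)^{K-1}(1-\delta-2/\ell)\,L
$$

clean packets in every interval of length $L:=\ell Q^K$. The middle factor is one when $K=1$. △

*Proof.* Under the original schedules, the set of transmitting agents changes at most $3M\ell$ times in an interval of length $\ell$. Cut the interval into $Q$ equal half-open pieces. All agents are silent throughout at least $(\alpha_0-\gamma)Q$ pieces. Any given agent transmits alone throughout at least $(\alpha_1-\gamma)Q$ pieces.

If $h$ is a clock, so is $t\mapsto Q^{-c}h(Q^ct)$. The same counts therefore hold for the group with dilation $Q^c$, on any interval of length $\ell Q^c$.

Fix an agent and an interval of length $L$. Subdivide successively for $c=K,\dots,1$. At the agent's own level, keep the pieces throughout which it alone in its group transmits. At every other level, keep the pieces throughout which that group is silent. At least $(\alpha_1-\gamma)(\alpha_0-\gamma)^{K-1}Q^K$ intervals of length $\ell$ remain. Each contains at least $(1-\delta)\ell-2$ clean packets of the agent. ∎

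## V. Delay Analysis

We first show that every sparse set has many generations of gaps. Stretching these gaps will move the set without exceeding the rate bound (2).

**Lemma 6.** Let $w\ge1$ be an integer. Let $E\subset[0,W]$ be a nonempty open set whose components have length at least one, and suppose $|E|\le32^{-w}W$. There are open sets $\Omega_1\supset\dots\supset\Omega_{w+1}=E$, each with finitely many components, with the following property. For every $j\in[w]$ and every component $I$ of $\Omega_j$, there is a Lipschitz function $f_I:\mathbb R\to[0,|I|/16]$ such that:

1. $1\le|I|\le2W$ and $|I\cap\Omega_{j+1}|\le|I|/16$;
2. $f_I=0$ outside $I$, $|f_I'|\le1$, and $f_I'=0$ on $\Omega_{j+1}$;
3. $f_I=|I|/16$ on at least half of $E\cap I$, by measure. △

*Proof.* Put $\lambda_j:=32^{j-w-1}$. For $j\in[w]$, let $\Omega_j$ be the union of all bounded open intervals $J$ with $|E\cap J|>\lambda_j|J|$. These sets are nested and contain $E$. Every component contains a component of $E$, so there are finitely many, each of length at least one.

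A finite family of intervals has a subfamily with the same union that covers each point at most twice. Apply this to covers of compact subintervals of a component $I$ of $\Omega_j$. We obtain

$$
\lambda_j|I|\le2|E\cap I|, \tag{4}
$$

which also holds trivially for $j=w+1$. In particular, $|I|\le2\cdot32^w|E|\le2W$.

Let $I=(a,b)$ and $j\le w$. Neither endpoint belongs to $\Omega_j$. Hence, for every $t>0$,

$$
|E\cap(a,a+t)|\le\lambda_jt,\qquad|E\cap(b-t,b)|\le\lambda_jt. \tag{5}
$$

Summing (4) over the components of $\Omega_{j+1}$ inside $I$, and using (5), gives

$$
|I\cap\Omega_{j+1}|\le2|E\cap I|/\lambda_{j+1}\le|I|/16.
$$

This proves Item 1.

We can therefore choose sets $F^-$ and $F^+$ in the first and last eighths of $I$, respectively, each of measure $|I|/16$ and disjoint from $\Omega_{j+1}$. Define

$$
f_I(x):=|F^-\cap(-\infty,x]|-|F^+\cap(-\infty,x]|.
$$

Item 2 is immediate, and $f_I=|I|/16$ on the middle three quarters of $I$. By (5) and (4), each outer eighth meets $E$ in measure at most $\lambda_j|I|/8\le|E\cap I|/4$. Item 3 follows. ∎

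The next lemma is the main step of the lower bound. Its target set does not depend on the set being moved.

**Lemma 7.** For $W\ge1$ and an integer $w\ge1$, put

$$
n:=\lceil\log_2(2W)\rceil,\qquad\Lambda:=\frac{\delta w}{1536},\qquad\zeta:=\exp\Big(-\frac{\Lambda^2}{3(n+1)}\Big).
$$

There is a random set $U\subset\mathbb R$ with $\Pr(t\in U)\le\zeta$ for all $t$ and with the following property. For every $E$ as in Lemma 6, there is a random Lipschitz map $\phi:\mathbb R\to\mathbb R$, on the same probability space, such that

$$
|\phi'-1|\le\delta/2,\qquad|\phi(x)-x|\le W/15\ \text{ for all }x,\qquad\mathbb E\,|\phi(E)\setminus U|\le3\zeta|E|.\qquad\triangle
$$

*Proof.* Let $\psi_0,\dots,\psi_n$ be independent and uniform on $[0,2\pi)$. Define $X_{n+1}:=0$ and

$$
X_i(t):=\sum_{l=i}^n\sin(2^{-l}t+\psi_l),\qquad U:=\{t:X_0(t)\ge\Lambda\}.
$$

Lemma 1, applied to the negatives of the summands, gives $\Pr(t\in U)\le\zeta$. Note that

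$$
|X_i'|\le2\cdot2^{-i},\qquad|X_i''|\le\tfrac43\,4^{-i}. \tag{6}
$$

*Construction of the map.* Apply Lemma 6 to $E$. Give each component $I$ of $\Omega_1,\dots,\Omega_w$ the *scale* $s(I):=\lceil\log_2|I|\rceil\in\{0,\dots,n\}$, and let $c_I$ be its midpoint. Nested components of different generations differ in length by a factor of at least $16$. Components of the same scale are therefore disjoint.

Starting from $\phi_{n+1}(x):=x$, define for $i=n,\dots,0$

$$
\phi_i:=\phi_{i+1}+\frac\delta2\sum_{s(I)=i}\sigma_If_I,\qquad\sigma_I:=\cos\big(2^{-i}\phi_{i+1}(c_I)+\psi_i\big),
$$

and put $\phi:=\phi_0$.

For a component $I$ of $\Omega_j$, the derivative $f_I'$ vanishes outside $I\setminus\Omega_{j+1}$. These sets are pairwise disjoint over all $I$ and $j$, so $|\phi'-1|\le\delta/2$. Summing along the components that contain $x$ gives

$$
|\phi(x)-x|\le\frac12\cdot\frac{2W}{16}\sum_{j\ge0}16^{-j}=\frac W{15}.
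$$

The map $\phi_{i+1}$ depends only on $\psi_{i+1},\dots,\psi_n$. It is also a translation on every component $I$ of scale $i$. Indeed, a longer component $I'$ is either disjoint from $I$ or contains it in an earlier generation. In both cases $f_{I'}$ is constant on $I$.

*Most points move in many generations.* For $x\in E$, let $I_j(x)$ be the component of $\Omega_j$ containing $x$. Call generation $j\in[w]$ *full* for $x$ if $f_{I_j(x)}(x)=|I_j(x)|/16$.

Take $x$ uniform in $E$. By Item 2 of Lemma 6, this event is determined by $I_{j+1}(x)$. By Item 3, it has conditional probability at least $1/2$ given $I_j(x)$. Lemma 1 shows that the points with fewer than $w/4$ full generations have measure at most $e^{-w/8}|E|$. Since $32^w\le W$, we have $w\le n$, and hence $e^{-w/8}\le\zeta$.

*Such points land in the target.* Fix $x\in E$ with at least $w/4$ full generations. Put

$$
Y_i:=X_i(\phi_i(x))-X_{i+1}(\phi_{i+1}(x)),
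$$

so that $X_0(\phi(x))=\sum_iY_i$. Reveal the phases in the order $\psi_n,\dots,\psi_0$, and write $y:=\phi_{i+1}(x)$.

If $x$ lies in no component of scale $i$, then $Y_i=\sin(2^{-i}y+\psi_i)$ has conditional mean zero. Otherwise, let $I$ be that component and set $v:=\frac\delta22^{-i}f_I(x)\in[0,1/32]$. Then

$$
Y_i=\sin(2^{-i}y+\psi_i)+X_i(y+2^iv\sigma_I)-X_i(y).
$$

By (6), $|Y_i|\le17/16$.

Condition on $\psi_{i+1},\dots,\psi_n$ and average over $\psi_i$. The factor $\sigma_I$ has mean zero, so the terms of $X_i$ with $l>i$ contribute nothing to the next expectation. Since $\phi_{i+1}$ is a translation on $I$,

$$
\mathbb E\big[\sigma_I\,2^iX_i'(y)\big]=\tfrac12\cos\big(2^{-i}(x-c_I)\big)\ge\tfrac12\cos\tfrac12>0.43.
$$

Taylor's formula and (6) show that the conditional mean of $Y_i$ is at least $0.43v-\frac23v^2\ge v/3$.

The number $v$ is not random, and it exceeds $\delta/64$ in a full generation. The lower bounds on the conditional means therefore sum to at least $\delta w/768=2\Lambda$. Lemma 1, with $a=17/8$, gives $\Pr(\phi(x)\notin U)\le\zeta$.

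Combining the two estimates yields $\mathbb E\,|E\setminus\phi^{-1}(U)|\le2\zeta|E|$. The result follows because $\phi'\le3/2$. ∎

**Theorem 1.** Let $\delta\in(0,1)$ and $1\le k<N$. If $N$ schedules have $k$-efficiency $\eta$ at delay $L$, then

$$
\eta\le25\exp\Big(-c\,\delta^2\,\frac{\ln^2(N/k)}{\ln L}\Big),\qquad c:=10^{-10}. \tag{7}
$$

△

*Proof.* Put $\Gamma:=N/k$. At most $k$ packets that are $k$-clean cover any instant. Under ideal clocks this gives $N\lceil k\eta L/N\rceil\le kL$. Hence $\eta\le1$ and $L\ge\Gamma$, so $\ln^2\Gamma/\ln L\le\ln\Gamma$. Inequality (7) is therefore immediate if $\Gamma<2^{10}$ or $\eta<16\Gamma^{-1/2}$. Assume that neither holds.

We first show that many schedules are sparse. Choose a sequence $H\to\infty$ along which $|S_p\cap[0,H]|/H$ converges to some $\beta_p$ for every $p$. Put $B:=\sum_p\beta_p$. Use the clocks $h_p(t)=t+o_p$, with independent offsets uniform on $[0,H]$.

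At each fixed time, the number of transmitting agents converges in law to a sum $Y$ of independent Bernoulli variables with means $\beta_p$. Integrating over $[0,L]$ gives

$$
k\eta L\le kL\Pr(Y\le k).
$$

If $B\ge2k$, Chebyshev's inequality gives $\Pr(Y\le k)\le4/B$. In all cases, therefore, $B\le4k/\eta$.

Put $\beta:=16/(\eta\Gamma)$. At least $N/2$ agents have $\beta_p\le\beta/2$, and we call them *sparse*. Moreover,

$$
\beta\le\Gamma^{-1/2}\le32^{-w},\qquad w:=\big\lfloor\tfrac1{10}\log_2\Gamma\big\rfloor\ge1.
$$

Let $W:=3L$. Each sparse agent has a local window $[o_p,o_p+W]$ that meets $S_p$ in measure at most $\beta W$. Let $E_p\subset[0,W]$ be the interior of the union of the packets contained in this window, shifted by $-o_p$. The window contains a packet, by the guarantee under ideal clocks, so $E_p$ is nonempty.

Apply Lemma 7 to all the sets $E_p$, with one common target $U$, to obtain maps $\phi_p$. Give each sparse agent the clock $h_p:=\phi_p^{-1}+o_p$. It satisfies (2), since $1/(1\pm\delta/2)\in1+\delta\mathbb B$. Give the other agents ideal clocks.

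Consider $J:=[L,2L]$. As $|\phi_p(x)-x|\le L/5$, every packet of a sparse agent inside $J$ lies in $\phi_p(E_p)$, up to its endpoints. Each such packet lasts at least $1/2$.

The guarantee holds for every outcome of the random phases. Split the total duration of the $k$-clean packets of sparse agents in $J$ into the parts inside and outside $U$. This gives

$$
\frac N2\cdot\frac{k\eta L}N\cdot\frac12\le k\,|U\cap J|+\sum_{p\text{ sparse}}|\phi_p(E_p)\setminus U|.
$$

Taking expectations yields

$$
\frac{k\eta L}4\le k\zeta L+3\zeta N\beta W=k\zeta L\Big(1+\frac{144}\eta\Big).
$$

Since $\eta\le1$, we obtain $\eta^2\le580\zeta$, so $\eta\le25\sqrt\zeta$. Finally, $w\ge\frac1{20}\log_2\Gamma$ and $n+1\le\log_2L+5\le\frac32\log_2L$. Substitution into the definition of $\zeta$ gives (7). ∎

In particular, a polynomial delay $L\le N^a$ with $k=1$ forces $\eta\le25N^{-c\delta^2/a}$. Decoding $k\le N^{1-\varepsilon}$ packets at once, for fixed $\varepsilon>0$, changes only the constant in the exponent.

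We now turn to the upper bound. Define

$$
\eta^\star:=\frac{1-\delta}{e\rho^2}=\frac{(1-\delta)^3}{e(1+\delta)^2}.
$$

**Theorem 2.** Fix $\delta\in(0,1)$ and $\bar\eta\in(0,\eta^\star)$, and let $\kappa$ be as in Lemma 4. There are constants $C$ and $N_0$ such that, for all $N\ge N_0$ and $1/N\le\eta\le\bar\eta$, some periodic schedules have efficiency $\eta$ at a delay $L$ with

$$
\ln L\le C\,\frac{\ln^\kappa N}{\ln^{\kappa-1}(1/\eta)}.\qquad\triangle
$$

*Proof.* Constants in $O(\cdot)$ depend only on $\delta$. For integers $r\ge1$, put $\eta_r:=(1-\delta)/(512\rho^3z^r)$.

*Case 1: $\eta\le\eta_1$.* Let $r$ be the largest integer with $\eta_r\ge\eta$. Then $2^r\le z^r\le N$ and $\ln(1/\eta)=O(r)$. Set

$$
w:=\lceil\log_2(16\rho^2Nz^r)\rceil,
$$

so that $r\le w=O(\ln N)$. Take sets $A_p\subset[n]$ from Lemma 4 with $M=N$. Put $H_p:=G(A_p)$ and $\ell:=4R^{n+1}/(1-\delta)$.

In an interval of length $\ell$, each clock advances by at least $(1-\delta)\ell$, which exceeds one period. Each agent therefore transmits for a fraction at least $2^{-w}/(2\rho)$ of the interval. By Lemmas 3 and 4, it overlaps other agents for a fraction at most

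$$
\rho\,4^{-w}\cdot4Nz^r\le2^{-w}/(4\rho).
$$

Apply Lemma 5 with $\alpha_1=2^{-w}/(4\rho)$, $K=1$, and $Q=\lceil6N\ell/\alpha_1\rceil$. The efficiency is at least $N\alpha_1(1-\delta)/4\ge\eta_r\ge\eta$. Since $\log_2N\le w\le n$, the delay satisfies

$$
\ln L=O(n)=O(r^{1-\kappa}\ln^\kappa N).
$$

This is the required bound.

*Case 2: $\eta>\eta_1$.* Here $\ln(1/\eta)$ is bounded, so it suffices to reach efficiency $\bar\eta$ with $\ln L\le C\ln^\kappa N$. Fix an integer $K\ge2$ and let $N\to\infty$. Apply Lemma 4 with

$$
M:=\lceil N/K\rceil,\qquad w:=\lfloor\log_2(\rho N)\rfloor,\qquad r=1.
$$

Each $G(A_p)$ has period $P:=N^2R^{n+1}$ and density $2^{-w}\ge1/(\rho N)$. Delete unit cells periodically to obtain $P$-periodic sets $H_p\subset G(A_p)$ of density

$$
\beta:=\frac1P\Big\lfloor\frac P{\rho N}\Big\rfloor=\frac{1-o(1)}{\rho N}.
$$

Let $\ell:=NP$. In an interval of length $\ell$, each clock passes through between $(1-\delta)N$ and $(1+\delta)N$ periods. Each agent thus transmits for a fraction between $(1-o(1))\beta/\rho$ and $(1+o(1))\rho\beta$ of the interval. By Lemmas 3 and 4, it overlaps the other $M-1$ agents for a fraction at most $4\rho Mz4^{-w}=O(1/(KN))$.

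Lemma 5 therefore applies with

$$
\alpha_0=1-\frac1K-o(1),\qquad N\alpha_1=\rho^{-2}-O(1/K)-o(1),\qquad Q=N^3\ell,
$$

once $K$ and then $N$ are large. Here $\gamma\le3/N^2$. Keep any $N$ of the resulting $KM$ schedules. Their efficiency is at least

$$
(1-\delta)\big(\rho^{-2}-O(1/K)\big)(1-1/K)^{K-1}-o(1).
$$

As $(1-1/K)^{K-1}\ge1/e$, this exceeds $\bar\eta$ for a suitable fixed $K$ and all large $N$. The delay satisfies $\ln L=O(Kn)=O(K\ln^\kappa N)$. ∎

**Corollary 1.** Inequality (1) holds. In particular, for fixed $\delta\in(0,1)$ and $\eta\in(0,\eta^\star)$,

$$
2\le\liminf_{N\to\infty}\frac{\ln\ln L_\delta(N,\eta)}{\ln\ln N}\le\limsup_{N\to\infty}\frac{\ln\ln L_\delta(N,\eta)}{\ln\ln N}\le\kappa.\qquad\triangle
$$

*Proof.* Theorem 1 with $k=1$ gives $\ln L\ge c\delta^2\ln^2N/\ln(25/\eta)$. Since $\eta<1/e$, we have $\ln(25/\eta)\le5\ln(1/\eta)$. The upper bound is Theorem 2. ∎

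We close by returning to synchronization. Let the agents form a connected undirected graph with maximum degree $\Delta$, diameter $D$, and neighbor sets $\mathcal N_p$. Agent $p$ receives a packet from $q\in\mathcal N_p$ if no other member of $\mathcal N_p\cup\{p\}$ transmits during it.

Color the graph with $\Delta^2+1$ colors so that agents within two hops differ. Assign one schedule to each color, using Theorem 2 with $N'=\max\{N_0,\Delta^2+1\}$ schedules and efficiency $1/N'$. Every agent then hears every neighbor in every interval of length $L$, where $L\le(2\Delta)^{C'}$ and $C'$ depends only on $\delta$.

We keep the clocks and estimator of [1], including the conventions that controller states flow in true time and that propagation is instantaneous:

$$
\dot\theta_p=a_p+d_p,\qquad\dot\vartheta_p=a_p+d_p+u_p,\qquad|d_p|\le\delta,
$$

$$
\dot{\hat a}_p=k_a(\theta_p-\hat\theta_p),\qquad\dot{\hat\theta}_p=\hat a_p+k_\theta(\theta_p-\hat\theta_p).
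$$

Here $\theta_p$ is the hardware clock, $\vartheta_p$ is the software clock, and $a_p$ is the unknown drift. Let $a^\star$ be the desired drift.

Different neighbors may lose different packets, so agent $p$ keeps its own register $\hat\vartheta_{pq}$ for each neighbor $q$. The register flows at rate $a^\star$. On reception, it is set to the value of $\vartheta_q$ at the start of the packet, plus $a^\star$ times the packet's duration. We replace the linear coupling of [1] by a maximum rule, as in [17]:

$$
u_p:=a^\star-\hat a_p+k_u\max\Big\{0,\ \max_{q\in\mathcal N_p}(\hat\vartheta_{pq}-\vartheta_p)\Big\}.
$$

**Corollary 2.** Let $k_u,k_a,k_\theta>0$ and $T:=D\big(L+\ln(2D)/k_u\big)+L$. There are $\mu>0$ and a constant $g$, the latter depending only on $k_a$ and $k_\theta$, such that every solution satisfies

$$
\max_{p,q}|\vartheta_p(t)-\vartheta_q(t)|\le C_1e^{-\mu t}+6gT\delta,\qquad t\ge0,
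$$

for some $C_1$ depending on the solution. △

*Proof.* Put $x_p:=\vartheta_p-a^\star t$ and $e_p:=a_p-\hat a_p+d_p$. Then $\dot x_p$ equals $e_p$ plus the nonnegative steering term. The estimator errors obey a Hurwitz linear system driven by $d_p$, so $|e_p(t)|\le C_2e^{-\mu_0t}+g\delta$ for some $\mu_0>0$. For $t\ge L$, the delivery guarantee gives $\hat\vartheta_{pq}(t)-a^\star t=x_q(t')$ for some $t'\in[t-L,t]$.

Fix $t_0\ge L$, and let $\bar e$ bound every $|e_p|$ on $[t_0-L,\infty)$. Let $\bar x$ and $\bar x-V(t_0)$ be the largest and smallest values of all the $x_p$ on $[t_0-L,t_0]$. The steering term vanishes for an agent holding the largest value attained since $t_0-L$. Hence $x_p(t)\le\bar x+\bar e(t-t_0)$ for $t\ge t_0$.

The functions $y_p(t):=x_p(t)+\bar e(t-t_0+L)$ are nondecreasing from time $t_0-L$ on. They satisfy

$$
\dot y_p(t)\ge k_u\big(y_q(t-L)-y_p(t)\big),\qquad q\in\mathcal N_p,\quad t\ge t_0.
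$$

All of them are at least $\bar x-V(t_0)$, and some agent has $y_p\ge\bar x$ from time $t_0$ on. By induction, an agent $i$ hops from that one has $y_p\ge\bar x-iV(t_0)/(2D)$ from time $t_0+i(L+\ln(2D)/k_u)$ on.

Comparing the upper and lower bounds on $[t_0+T-L,t_0+T]$ gives

$$
V(t_0+T)\le V(t_0)/2+3T\bar e.
$$

Iteration proves the claim for any $\mu<\min\{\mu_0,(\ln2)/T\}$. ∎

## VI. Numerical Example

We evaluate the formulas at $\delta=2\times10^{-5}$, the perturbation bound used in [1], taking the nominal timer rate to be one. No simulation is involved.

With the ratio $T_2/T_1=2$ of [1], the argument of Section III silences an agent permanently once $50{,}001$ agents share a channel, however short the packets. For the schedules of Section IV, take $R=10^5$. Then $\xi\approx1.6\times10^{-4}$ and $j=19$ in Lemma 4, so $\kappa=2+1/19<2.06$. Also, $\eta^\star>0.3678$, while $1/e<0.3679$.

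Thus, for every fixed efficiency up to $0.3678$ and all large $N$, the optimal delay lies between $\exp(c_1\ln^2N)$ and $\exp(c_2\ln^{2.06}N)$. The constants have not been optimized. In particular, $c\delta^2$ in (7) is far too small for that bound to constrain a network of practical size.

## VII. Conclusion

An arbitrarily small perturbation of timer rates changes the delay of guaranteed open-loop channel access. Constant efficiency, available at quadratic delay with ideal timers, requires delay $\exp(\Omega(\ln^2N))$. For small $\delta$, efficiency close to $1/e$ remains attainable at delay $\exp\big(O((\ln N)^{2+O(\sqrt\delta)})\big)$. The same family of constructions lets a variant of ChronoSync synchronize globally on a channel with collisions.

Two quantitative questions remain. One is whether the optimal exponent is strictly greater than two for every fixed $\delta>0$. The other is the exact limiting efficiency, which lies between $\eta^\star$ and $1/e$.
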